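# The Price of Rescaling: Query Bounds for Rescaled Influence Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

How much more does a *rescaled influence function* (RIF) cost than an ordinary influence function (IF)? Rubinstein and Hopkins showed that the overhead is small once the Hessian has been inverted, provided each sample's Hessian has low rank. We drop both conditions. In our model, an algorithm may solve systems in the full Hessian and multiply by factors of the per-sample Hessians, so IF scores all $n$ samples with one solve.

Let $C_R$ bound the rescale factors. We show that $O(C_R/\varepsilon^2)$ solves and passes over the data suffice to estimate all RIF scores, whatever the dimension and the ranks. Each estimate is, with constant probability, within $\varepsilon$ times a Cauchy–Schwarz bound on the gap between RIF and IF. This cost is optimal up to a constant factor when $C_R\ge2$, $\varepsilon$ is small and $C_R/\varepsilon^2\le n$.

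The factor $C_R$ persists for least squares with vector outputs and condition number at most $2$. For $\mathrm{polylog}(n)\le C_R\le n$, finding even the signs of the leave-one-out effects from per-sample products alone takes $nC_R/\mathrm{polylog}(n)$ products in the worst case. IF needs only $O(n\log n)$.

## 1 Introduction

*Data attribution* predicts how a model would change if some of its training samples were removed. Influence functions are popular for this task because one linear solve is shared by the whole training set [KL17]. They ignore the effect of a removal on the Hessian, however, and in high dimension this can make them inaccurate.

Rubinstein and Hopkins [RH25] advocate replacing IF by RIF, which takes a separate Newton step for each removed sample. They show that RIF can be far more accurate, and that it is nearly free given the inverse Hessian and low-rank per-sample Hessians.

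Neither condition need hold. A large model's Hessian is available only through products and iterative solves. A sample that is a document, a user's records or a cluster of observations can have a Hessian of high rank. Evaluating the definition of RIF then means solving $n$ different linear systems. We therefore ask:

> ***Overhead of Rescaling:** How many linear solves does it take to obtain the RIF scores of all training samples?*

The answer is governed by the largest rescale factor $C_R$, the parameter that [RH25] introduced to control *accuracy*. We prove three results.

1. **Low rank is unnecessary.** An unbiased estimator of all $n$ RIF vectors uses $4C_R+1$ solves in expectation. Averaging reaches accuracy $\varepsilon$, as defined below, with $O(C_R/\varepsilon^2)$ solves.
2. **This cost is optimal.** For $C_R\ge2$, small $\varepsilon$ and large $n$, every adaptive randomized algorithm needs $\Omega(\min\{n,C_R/\varepsilon^2\})$ solves or passes.
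3. **Good conditioning does not remove the factor $C_R$.** For algorithms that use only per-sample products, an overhead of $C_R/\mathrm{polylog}(n)$ remains on least-squares problems with condition number at most $2$. This holds for $\mathrm{polylog}(n)\le C_R\le n$.

**Organization.** Section 1.1 defines the problem. Section 2 gives the algorithm and Section 3 the lower bounds. Sections 4 and 5 discuss earlier work and limitations. The proofs are in the appendices.

### 1.1 Scores, Queries, and Accuracy

Let $\hat\theta\in\mathbb R^d$ minimize a sum of convex, twice-differentiable losses $\sum_{i\le n}\ell_i$. Write
$$g_i=\nabla\ell_i(\hat\theta),\qquad H_i=\nabla^2\ell_i(\hat\theta)=A_iA_i^\top,\qquad H=\sum_iH_i,\qquad H_{-i}=H-H_i .$$
The factor $A_i$ may have any number of columns. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Our only quantitative assumption is the second clause of Assumption 2 in [RH25].

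**Assumption 1 (Bounded Rescale Factors).** $H\succ0$, and $\|H^{-1/2}H_iH^{-1/2}\|\le1-1/C_R$ for all $i$. Equivalently, $H_{-i}\succeq H/C_R$.

**Scores.** Let $q=\nabla f(\hat\theta)$ be the gradient of an evaluation function. The IF score of sample $i$ is $q^\top H^{-1}g_i$. Its RIF score is
$$s_i=q^\top\mathrm{RIF}_i,\qquad \mathrm{RIF}_i=H_{-i}^{-1}g_i .$$
For quadratic losses and linear $f$, the score $s_i$ is the exact leave-one-out effect.

**Queries.** The algorithm is given $\hat\theta$, $q$, $C_R$ and all the $g_i$. It may make two kinds of query.

- A *solve* returns $H^{-1}y$ for a chosen vector $y$.
- A *product* returns $A_ix$ or $A_i^\top y$ for one chosen sample and one chosen vector.

For a Gauss–Newton Hessian, a product is essentially a Jacobian–vector or vector–Jacobian product on one sample. We count $n$ products as one pass and set
$$\mathrm{cost}=\#\text{solves}+\#\text{products}/n .$$
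All IF scores together have cost $1$.

**Accuracy.** We measure errors in units of
$$\omega_i=\sqrt{q^\top(H_{-i}^{-1}-H^{-1})q}\;\sqrt{g_i^\top H_{-i}^{-1}g_i}.$$
An algorithm is *$\varepsilon$-accurate* if, on every instance and for every $i$, its output satisfies $|\hat s_i-s_i|\le\varepsilon\omega_i$ with probability at least $2/3$.

By Cauchy–Schwarz, IF itself is $1$-accurate. For a sample in a generalized linear model with leverage $h_i$, we have $\omega_i=\sqrt{h_i}\,|s_i|$, so the guarantee implies relative error $\varepsilon$. In the notation of [RH25], we always have $\omega_i\le C_R\,\eta\,C_\ell$.

## 2 Algorithmic Results

The algorithm replaces each gradient $g_i$ by a random vector $\tilde g_i$. Ordinary IF applied to the new gradients then estimates RIF.

Let $A=[A_1\ \cdots\ A_n]$, and split each vector $x$ in its domain into the corresponding blocks $x_i$. Put $\kappa=1-1/(2C_R)$. A *run* from a vector $x^0$ repeats the following steps for $t=0,1,\dots$

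1. Draw independent uniform signs $\zeta_1^t,\dots,\zeta_n^t$, and compute $\phi^t=H^{-1}\sum_j\zeta_j^tA_jx_j^t$.
2. With probability $1-\kappa$, stop. Otherwise set $x_i^{t+1}=\kappa^{-1}\zeta_i^tA_i^\top\phi^t$ for every $i$.

The run returns $X_i=\sum_tx_i^t$ and $Y_i=\sum_t\zeta_i^t\,g_i^\top\phi^t$ for every $i$.

To form the estimator, draw $z\sim\mathcal N(0,I)$ and set $x^0=z-A^\top H^{-1}Az$. Make two independent runs from this same $x^0$. Take $X_i$ from the first and $Y_i$ from the second, and output
$$\tilde g_i=g_i+Y_i\,A_iX_i .$$

**Theorem 2.1 (Rescaling at Any Rank).** *Under Assumption 1, this procedure makes $4C_R+1$ solves and $O(nC_R)$ products in expectation. For every $i$ and every $q$,*
$$\mathbb E\,[H^{-1}\tilde g_i]=\mathrm{RIF}_i,\qquad \mathrm{Var}(q^\top H^{-1}\tilde g_i)\le189\,\omega_i^2 .$$
*Consequently, for $0<\varepsilon\le1$ there is an $\varepsilon$-accurate algorithm of cost $O(C_R/\varepsilon^2)$.*

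Taking medians over $O(\log n)$ repetitions makes all $n$ estimates accurate simultaneously with high probability. The vectors $\tilde g_i$ do not depend on $q$. Once they are computed, each new evaluation function costs one solve, exactly as for IF.

## 3 Lower Bounds

Our first lower bound matches Theorem 2.1 in both parameters at once.

**Theorem 3.1 (Optimal Overhead).** *Let $n\ge4000$, $C_R\ge2$ and $0<\varepsilon\le10^{-3}$. Every algorithm that is $\varepsilon$-accurate for $n$ convex quadratic losses satisfying Assumption 1 has worst-case cost*
$$\Omega\big(\min\{n,\;C_R/\varepsilon^2\}\big).$$
*In particular, the optimal cost is $\Theta(C_R/\varepsilon^2)$ whenever $C_R/\varepsilon^2\le n$.*

The instances in this proof are ill-conditioned, and their gradients $g_i$ lie outside the ranges of the $H_i$. One might suspect that these features cause the factor $C_R$. Indeed, for scalar-output generalized linear models, a random projection estimates each $1-h_i$ to relative error $\varepsilon$ with $O(\varepsilon^{-2})$ solves, however large $C_R$ is (as in [SS11]). The next theorem shows that the factor survives without either feature.

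**Theorem 3.2 (Well-Conditioned Least Squares).** *Let $n$ be sufficiently large and $\log^{40}n\le C_R\le n$. Consider problems with $2n$ losses $\ell_i(\theta)=\frac12|A_i^\top\theta-y_i|^2$ in dimension at most $2n^{12}$ that satisfy Assumption 1 and $I\preceq H\preceq2I$. The labels $y_i$ are given to the algorithm.*

*Suppose an algorithm uses only products and, on every such problem, outputs the sign of each nonzero $s_i$ with probability at least $2/3$. Then in the worst case it makes at least*
$$nC_R/\log^{40}n$$
*products. The same bound holds for $\frac12$-accurate algorithms that use only products.*

The proof hides a chain of about $\log n$ random directions in the high-leverage subspace of each of $n$ samples. A sample's score reveals a sign planted in the middle of its chain. Following one chain is easy, but a query that follows many at once mixes their noise. We show that, below the stated budget, the information gathered about some chain decays geometrically from its ends toward its middle.

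**Interpreting Theorem 3.2.** On these problems, one Richardson iteration uses $4n$ products and halves the error of a solve. Both training and computing all IF scores therefore take $O(n\log n)$ products, to inverse-polynomial precision. A single leave-one-out effect takes $\widetilde O(n\sqrt{C_R})$ products by conjugate gradients. The lower bound concerns doing this for all samples together.

The loss value, gradient or Hessian–vector product of one sample can be evaluated anywhere with at most two products. Hence the bound covers every attribution method built from those operations, including retraining by stochastic gradient descent. At $C_R=n$, the signs of the leave-one-out effects cost as much as training the full model $n/\mathrm{polylog}(n)$ times.

## 4 Related Work

Leave-one-out Newton steps go back to Pregibon [Pre81] and underlie approximate cross-validation [RM20]. Their use for attribution is studied in [HBS+24, RH25, ZAK+25], and [RH26] sharpens their error analysis. The theory in these works concerns how close the Newton step, or a sum of such steps, is to retraining. We study the cost of computing the steps.

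For scalar outputs, the task reduces to estimating the diagonal of the hat matrix. Random signs [BKS07] and random projections [SS11] do this, and they are used for leave-one-out computations in [KSS20, NLC24].

For samples of rank $r$, the analogous route is to recover the $r\times r$ diagonal blocks of the hat matrix. Amsel et al. [ACK+24] give tight bounds for such fixed-sparsity approximation, and the number of queries is linear in $r$. Theorem 2.1 avoids this dependence by applying the inverses of the blocks without recovering them. Its ingredients are familiar: a stochastic Neumann series [ABH17], randomized truncation [RG15], and a covariance bound of the kind used for least-squares SGD [BM13].

The closest lower bounds concern diagonal estimation [ACK+24], including a recent application to context attribution [LMVZ26]. Theorem 3.1 uses the same principle as [BHSW20, ACK+24]: the unqueried part of a rotation-invariant matrix remains random. The idea of bounding an adaptive algorithm's progress on a planted direction by a recursion is due to Simchowitz, El Alaoui and Recht [SER18]. Their recursion runs over time, whereas ours runs along the planted chain.

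Lower bounds for one linear system [DEM26] or one finite sum [WS16] grow like the square root of the condition number. For a leave-one-out problem in Theorem 3.2, that is at most $\sqrt{C_R}$. We know of no earlier rank-independent algorithm that shares its solves across all RIF scores, and of no earlier lower bound linear in the rescale factor.

## 5 Discussion and Conclusion

**When Is RIF a Drop-In Replacement?** If $C_R=O(1)$, as in the random-design example of [RH25], then constant accuracy has constant overhead at every rank. When $C_R$ is large, the correction to IF can be large too. For scalar outputs it remains cheap, but for high-rank samples its worst-case cost grows in proportion to $C_R$.

**Limitations.** Our bounds count exact-arithmetic queries, and the lower bounds do not apply to algorithms that read the matrices entry by entry. Theorem 2.1 needs access to the factors $A_i$ and stores a constant number of vectors per sample for each estimate. Theorem 3.2 does not allow an exact solve oracle, and we have not optimized its exponents. We do not determine the best dependence on $\varepsilon$ for well-conditioned least squares, or whether the incoherence assumption of [RH25] lowers the cost. We report no experiments.

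**Conclusion.** The low-rank requirement of RIF can be removed. In the range covered by Theorem 3.1, the price is $\Theta(C_R/\varepsilon^2)$ times the cost of IF.

## Appendix A. Proof of Theorem 2.1

The matrix $P=A^\top H^{-1}A$ is an orthogonal projection with blocks $P_{ij}=A_i^\top H^{-1}A_j$. Put
$$D_i=I-P_{ii},\qquad a_i=A_i^\top H^{-1}q,\qquad b_i=A_i^\top H^{-1}g_i .$$
Assumption 1 gives $D_i\succeq I/C_R$. The Woodbury identity reads
$$H_{-i}^{-1}=H^{-1}+H^{-1}A_iD_i^{-1}A_i^\top H^{-1}.$$
It follows that
$$\mathrm{RIF}_i=H^{-1}(g_i+A_iD_i^{-1}b_i),\qquad \omega_i^2=(a_i^\top D_i^{-1}a_i)\,(g_i^\top H^{-1}g_i+b_i^\top D_i^{-1}b_i).\tag{1}$$

Set $x^t=0$ after a run stops. Then
$$x_i^{t+1}=\chi_t\sum_j\zeta_i^t\zeta_j^tP_{ij}x_j^t,\tag{2}$$
where the $\chi_t\in\{0,1/\kappa\}$ are independent, with $\mathbb E\chi_t=1$ and $\mathbb E\chi_t^2=1/\kappa$.

Let $\Sigma_i^t=\mathbb E[x_i^t(x_i^t)^\top]$. Since $x^0=(I-P)z$, we have $\Sigma_i^0=D_i$. The following lemma is the reason that rank plays no role.

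**Lemma A.1.** *For every $i$, $\sum_{t\ge0}\Sigma_i^t\preceq2I$.*

*Proof of Theorem 2.1.* Forming $x^0$ takes one solve, and each run takes $2C_R$ solves in expectation. Each solve is accompanied by at most $2n$ products, and forming the outputs takes $n$ more.

**Moments of $X_i$.** Fix a vector $c$ and let $h=D_i^{-1}c$. By (2), the variables
$$\mu_t=h^\top(x_i^{t+1}-P_{ii}x_i^t)$$
are martingale differences with respect to the history, which includes $z$. Summing over $t$ gives
$$c^\top X_i=h^\top x_i^0+\sum_t\mu_t .\tag{3}$$
Independence of the signs gives
$$\mathbb E\mu_t^2=(\kappa^{-1}-1)\,h^\top P_{ii}\Sigma_i^tP_{ii}h+\kappa^{-1}\sum_{j\ne i}h^\top P_{ij}\Sigma_j^tP_{ji}h .$$
We have $\kappa^{-1}-1\le1/C_R$ and $\kappa^{-1}\le2$. Since $P^2=P$, we also have $\sum_{j\neq i}P_{ij}P_{ji}=P_{ii}-P_{ii}^2\preceq D_i$. Lemma A.1 now yields
$$\sum_t\mathbb E\mu_t^2\le2|h|^2/C_R+4h^\top D_ih\le6\,h^\top D_ih .$$
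So the martingale in (3) is bounded in $L^2$, and
$$\mathbb E[X_i\mid z]=D_i^{-1}x_i^0,\qquad \mathbb E(c^\top X_i)^2\le7\,c^\top D_i^{-1}c .\tag{4}$$

**Moments of $Y_i$.** Let $p_j=A_j^\top H^{-1}g_i$, so that $p_i=b_i$ and $\sum_j|p_j|^2=g_i^\top H^{-1}g_i$. Within one run,
$$Y_i=b_i^\top X_i+\sum_t\sum_{j\ne i}\zeta_i^t\zeta_j^t\,p_j^\top x_j^t .$$
The last sum is a martingale. Its second moment is $\sum_t\sum_{j\ne i}p_j^\top\Sigma_j^tp_j\le2g_i^\top H^{-1}g_i$. Using (4), the triangle inequality in $L^2$ and Cauchy–Schwarz, we obtain
$$\mathbb E[Y_i\mid z]=b_i^\top D_i^{-1}x_i^0,\qquad \mathbb EY_i^2\le9\,(g_i^\top H^{-1}g_i+b_i^\top D_i^{-1}b_i).\tag{5}$$

**Combining the Two Runs.** The runs are independent given $z$. Hence
$$\mathbb E[Y_iX_i]=D_i^{-1}\Sigma_i^0D_i^{-1}b_i=D_i^{-1}b_i,$$
and (1) shows that the estimator is unbiased.

Each run is linear in $z$ once its signs and stopping time are fixed. Therefore $U=\mathbb E[(a_i^\top X_i)^2\mid z]$ and $V=\mathbb E[Y_i^2\mid z]$ are positive semidefinite quadratic forms in the Gaussian vector $z$. Any such form satisfies $\mathbb EU^2\le3(\mathbb EU)^2$. By (1), (4) and (5),
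$$\mathrm{Var}(q^\top H^{-1}\tilde g_i)\le\mathbb E[UV]\le3\,\mathbb EU\,\mathbb EV\le189\,\omega_i^2 .$$

Finally, average $\lceil1890/\varepsilon^2\rceil$ independent copies, and abort if the cost exceeds ten times its expectation. By Chebyshev's and Markov's inequalities, each score is within $\varepsilon\omega_i$ with probability at least $4/5$. ∎

*Proof of Lemma A.1.* On tuples $\Sigma=(\Sigma_1,\dots,\Sigma_n)$ of symmetric matrices, define
$$\Psi(\Sigma)_i=\kappa^{-1}\sum_jP_{ij}\Sigma_jP_{ji}.$$
This linear map preserves the semidefinite order, and (2) gives $\Sigma^{t+1}=\Psi(\Sigma^t)$. Since $P^2=P$,
$$I-\Psi(I)_i=\kappa^{-1}\Big(D_i-\frac{I}{2C_R}\Big)\succeq\frac{D_i}2 .$$
Thus $\Sigma^0\preceq2(I-\Psi(I))$. Applying $\Psi^t$ and summing gives $\sum_{t<T}\Sigma^t\preceq2(I-\Psi^T(I))\preceq2I$ for every $T$. ∎

## Appendix B. Proof of Theorem 3.1

**The Instance.** Let $L=\lfloor n/4\rfloor$ and $K=\min\{L,\lfloor C_R/(1600\varepsilon^2)\rfloor\}$, so that $K\ge1000$. Draw independent Haar orthogonal $K\times K$ matrices $O_1,\dots,O_L$, and put $O=O_L\cdots O_1$.

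The parameter is $\theta=(\theta_0,\dots,\theta_L)\in(\mathbb R^K)^{L+1}$. For each $i\le K$ there are two losses,
$$\ell_i=\tfrac12\big(1-C_R^{-1}\big)(\theta_0)_i^2+(\theta_L)_i,\qquad \ell_{K+i}=\tfrac12C_R^{-1}(\theta_0)_i^2-(\theta_L)_i .$$
For each $j\le L$ there are two copies of the loss $\frac L4|\theta_j-O_j\theta_{j-1}|^2$, with factor given by $A^\top\theta=\sqrt{L/2}\,(\theta_j-O_j\theta_{j-1})$. All remaining losses are zero. The gradients at $0$ cancel, so $\hat\theta=0$. Take $f(\theta)=\sum_i(\theta_0)_i$.

In the coordinates $u_0=\theta_0$ and $u_j=\theta_j-O_j\theta_{j-1}$, we have
$$\theta^\top H\theta=|u_0|^2+L\sum_{j\ge1}|u_j|^2 .$$
The nonzero leverages are thus $1-1/C_R$, $1/C_R$ and $1/2$, so Assumption 1 holds.

For $i\le K$, the linear form $(\theta_L)_i$ has coefficient $O^\top e_i$ on $u_0$ and a unit vector as its coefficient on every other $u_j$. Removing sample $i$ changes the curvature of $(u_0)_i$ from $1$ to $1/C_R$. Therefore
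$$s_i-q^\top H^{-1}g_i=(C_R-1)O_{ii},\qquad \omega_i^2=(C_R-1)\big(2+(C_R-1)O_{ii}^2\big).$$
With one extra solve for the IF scores, an $\varepsilon$-accurate algorithm gives estimates $\hat O_i$ such that, for each $i\le K$,
$$|\hat O_i-O_{ii}|\le\varepsilon\big(2/\sqrt{C_R}+|O_{ii}|\big)\quad\text{with probability at least }2/3.\tag{6}$$

**One Rotation Is Rarely Queried.** Suppose the cost is at most $K/2000$. By the change of coordinates, a solve can be simulated by multiplying once by each $O_j$ and once by each $O_j^\top$. A product requires at most one such multiplication. Since $L\ge n/5$, some $O_j$ is used at most $5K/2000+2\le K/100$ times, counting the extra solve.

Condition on the algorithm's coins and on all these multiplications and their results. Each result is a constraint of the form $O_lx=y$. By induction on the queries and invariance of Haar measure, the matrices remain independent, and each is Haar distributed subject to its constraints. Choose the least-used index $j$, and condition also on all $O_l$ with $l\ne j$. Then
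$$O=O^\circ+UO'V^\top .$$
Here $O^\circ,U,V$ are fixed, $U$ and $V$ have $K'\ge0.99K$ orthonormal columns, and $O'$ is Haar orthogonal of order $K'$.

**Anticoncentration.** All but $K/25$ indices $i$ satisfy both $|U^\top e_i|^2\ge\frac12$ and $|V^\top e_i|^2\ge\frac12$. A coordinate of a uniform unit vector in $\mathbb R^{K'}$ has density at most $\sqrt{K/(2\pi)}$. For these indices, the conditional density of $O_{ii}$ is therefore at most $\sqrt K$.

Now let $i$ be uniform in $[K]$. Since $\mathbb EO_{ii}^2=1/K$, we have $|O_{ii}|\le3/\sqrt K$ except with probability $1/9$. In that case the error allowed in (6) is at most $1/(10\sqrt K)$. The inequality in (6) thus holds with probability at most
$$\tfrac19+\tfrac1{25}+\tfrac15<\tfrac23,$$
a contradiction. So the cost exceeds $K/2000$. ∎

## Appendix C. Proof of Theorem 3.2

Throughout, $n\to\infty$, "w.h.p." means with probability $1-o(1)$, and $\lesssim$ hides absolute constants.

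### C.1 The Instance

Set
$$L=2\lceil\tfrac12\log n\rceil,\qquad \beta=L^3,\qquad m=n^{10},\qquad M=nm,$$
$$\rho=\lfloor C_R/L\rfloor,\qquad r=\rho m,\qquad \lambda=2/C_R,\qquad \gamma=\lambda/(LM).$$
Split $\mathbb R^d$ into $n$ *blocks*, and split each block into *layers* $0,\dots,L$ of dimension $r$. Thus $d=n(L+1)r\le2n^{12}$.

For each block $i$, independently draw the following *planted variables*. We suppress the index $i$ when it is clear.

- A uniform sign $\sigma$. Put $\tau_{L/2}=\sigma$, and $\tau_k=1$ for all other $k$.
- Vectors $w_1,\dots,w_L\sim\mathcal N(0,I_M)$. Put $w_0=w_{L+1}=0$.
- For $0<k<L$, a vector $v_k\sim\mathcal N(0,I_r/r)$ in layer $k$.

Let $v_0$ and $v_L$ be the first basis vectors of their layers. Define
$$B_i=\beta\sum_{k=1}^Lw_k(v_{k-1}-\tau_kv_k)^\top=\sum_{k=0}^Lu_kv_k^\top,\qquad u_k=\beta(w_{k+1}-\tau_kw_k).$$
Let $Z_i=B_i+G_i$, where the $G_i$ are independent standard Gaussian matrices. Put $Z=[Z_1\ \cdots\ Z_n]\in\mathbb R^{M\times d}$, and divide its rows into $n$ groups $Z^{(1)},\dots,Z^{(n)}$ of $m$ rows each.

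Let $E_i$ embed block $i$ in $\mathbb R^d$. For $i\le n$, define
$$A_i=\sqrt{1-\lambda}\,E_i,\qquad A_{n+i}=\big[\sqrt\gamma\,(Z^{(i)})^\top\ \ \sqrt\lambda\,E_i\big],$$
$$y_i=-v_L/\sqrt{1-\lambda},\qquad y_{n+i}=(0,\ v_L/\sqrt\lambda).$$
Then $\hat\theta=0$, $g_i=-g_{n+i}=E_iv_L$, and $H=I+\gamma Z^\top Z$. Take $q=\sum_iE_iv_0$. The labels, the gradients and $q$ are deterministic, so the algorithm learns about $Z$ only through products.

**Lemma C.1.** *W.h.p., $I\preceq H\preceq2I$ and Assumption 1 holds. For each fixed $i\le n$, w.h.p. $s_i=(\sigma_i+o(1))/(\lambda L)$ and $\omega_i\le(1+o(1))|s_i|$.*

**Lemma C.2.** *Suppose an algorithm makes at most $nC_R/\log^{40}n$ products and guesses $\sigma_1,\dots,\sigma_n$. Then for some $i$, its guess of $\sigma_i$ is correct with probability at most $\frac12+o(1)$.*

*Proof of Theorem 3.2.* Suppose that an algorithm as in the theorem stays within this budget on all valid instances. Run it on the random instance, stopping it if it would exceed the budget. By Lemma C.1, it recovers each $\sigma_i$ with probability at least $2/3-o(1)$, whether it outputs signs or $\frac12$-accurate scores. This contradicts Lemma C.2. ∎

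### C.2 Proof of Lemma C.1

We use the standard fact that an $a\times b$ standard Gaussian matrix with $a\ge b$ has all singular values in $\sqrt a\pm(\sqrt b+t)$, except with probability $2e^{-t^2/2}$.

W.h.p., all the vectors $v_k$ have norm $1\pm n^{-1}$. The noise part of $Z$ has squared norm $O(d)=O(L\rho M)$. The planted part has squared norm $O(\beta^2M)$, because the vectors $w_k$ of all blocks form an $M\times nL$ Gaussian matrix. Hence
$$\gamma\|Z\|^2\lesssim\lambda(\rho+L^5)\lesssim1/L ,$$
and $I\preceq H\preceq2I$. Every leave-one-out Hessian is at least $\lambda I\succeq H/C_R$, which is Assumption 1.

Fix $i\le n$. Let $Z_{-i}$ and $q_{-i}$ omit block $i$, and define
$$T=(I+\gamma Z_{-i}Z_{-i}^\top)^{-1},\qquad S=\lambda I+\gamma Z_i^\top TZ_i,\qquad \tilde q=v_0-\gamma Z_i^\top TZ_{-i}q_{-i}.$$
The Schur complements of $H_{-i}$ and $H$ onto block $i$ are $S$ and $S+(1-\lambda)I$. Block inversion gives
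$$s_i=\tilde q^\top S^{-1}v_L,\qquad \omega_i^2\le(\tilde q^\top S^{-1}\tilde q)(v_L^\top S^{-1}v_L).\tag{7}$$

For a fixed vector $y$, we have $\mathbb E|Z_i^\top y|^2\lesssim Lr|y|^2$. Also $\mathbb E|Z_{-i}q_{-i}|^2\lesssim nM\beta^2$. Since $Z_i$ is independent of $Z_{-i}$ and $\|T\|\le1$,
$$\mathbb E|\tilde q-v_0|^2\lesssim\gamma^2LrnM\beta^2\lesssim L^4/C_R=o(1/L).\tag{8}$$

Let $\bar v_k=v_k/|v_k|$, and put
$$\mathcal L=\sum_{k=1}^L(\bar v_{k-1}-\tau_k\bar v_k)(\bar v_{k-1}-\tau_k\bar v_k)^\top .$$
W.h.p., $\|T-I\|=o(1)$, $\|G_i\|\lesssim\sqrt M$, and $[w_1\cdots w_L]$ has singular values $(1\pm o(1))\sqrt M$. The bound on $\|G_i\|$ uses $C_R\le n$. Uniformly in $x$, it follows that
$$|Z_ix|/\sqrt{LM}=(1\pm o(1))\sqrt{L^5\,x^\top\mathcal Lx}\;\pm\;o(1)|x| .$$
Therefore $S=(1\pm o(1))\,\lambda(I+L^5\mathcal L)$ in the semidefinite order.

On the span of the $\bar v_k$, the matrix $\mathcal L$ is the Laplacian of a path, up to sign changes. Its kernel there is spanned by
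$$\nu=\frac1{\sqrt{L+1}}\Big(\sum_{k<L/2}\bar v_k+\sigma\sum_{k\ge L/2}\bar v_k\Big),$$
and its other eigenvalues are at least $4/(L+1)^2$. On this span, $(I+L^5\mathcal L)^{-1}=\nu\nu^\top+O(L^{-3})$ in operator norm. Consequently, $v_0^\top S^{-1}v_0$, $v_L^\top S^{-1}v_L$ and $\sigma\,v_0^\top S^{-1}v_L$ all equal $(1+o(1))/(\lambda L)$. The lemma follows from (7), (8) and $S\succeq\lambda I$. ∎

### C.3 Proof of Lemma C.2

**Elementary Queries.** Let $Z^{(j,k)}$ be the $m\times nr$ submatrix formed by row group $j$ and layer $k$ of all blocks. A product can be simulated by $L+1$ *elementary queries*. Each is either a right query $Z^{(j,k)}x$ or a left query $y^\top Z^{(j,k)}$.

Put $\vartheta=L^{-34}$. The algorithm makes at most $N=\lfloor\vartheta n\rho\rfloor\le n^2$ elementary queries. We may assume that the query vectors on each side of each $Z^{(j,k)}$ are orthonormal.

Let $\Pi_{jk}$ and $R_{jk}$ be the final projections onto the left and right query vectors. Write $\Pi_k=\bigoplus_j\Pi_{jk}$, a projection in $\mathbb R^M$. The observed part of layer $k$ is given by the orthogonal projection $\mathcal P_k$ that acts on row group $j$ by
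$$X\mapsto\Pi_{jk}X+(I-\Pi_{jk})XR_{jk}.$$

For a block $i$, let $E:\mathbb R^r\to\mathbb R^{nr}$ embed its coordinates within a layer. Define its query mass by $e=\sum_{j,k}\operatorname{tr}(E^\top R_{jk}E)$. The masses of all blocks sum to at most $N$. We may therefore fix a block $i$ with $\mathbb Ee\le N/n$. Then
$$m\,\mathbb Ee\le\vartheta r,\qquad N\le\vartheta r,\qquad N\le m.\tag{9}$$

From now on, the *transcript* consists of the queries, the answers, the algorithm's coins and the planted variables of all other blocks. Subtract the planted parts of those blocks from $Z$, and call layer $k$ of the result $Z_k^\circ$. The matrices
$$Y_k=(\mathcal P_kZ_k^\circ)E\in\mathbb R^{M\times r},\qquad Q_k=Y_kY_k^\top/r-\Pi_k$$
are functions of the transcript. Put
$$\alpha_k=|\Pi_ku_k|^2,\qquad X_k=|u_k^\top Q_ku_k| .$$

**Step 1: The Likelihood.** Each elementary query reveals new orthogonal coordinates of a Gaussian matrix. Multiply the conditional densities of these coordinates. Given the planted variables of block $i$, the likelihood of the transcript relative to the case $B_i=0$ is then
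$$\prod_{k=0}^L\exp\Big(u_k^\top Y_kv_k-\tfrac12\big\|\mathcal P_k(u_kv_k^\top E^\top)\big\|_F^2\Big).\tag{10}$$

For $0<k<L$, let $\Lambda_k$ be the integral of the $k$th factor over $v_k\sim\mathcal N(0,I/r)$. The squared norm in that factor is at least $\alpha_k|v_k|^2$. A Gaussian integral and the inequality $\log(1+x)\ge x/(1+x)$ give
$$\log\Lambda_k\le\frac{|Y_k^\top u_k|^2}{2(r+\alpha_k)}-\frac r2\log\Big(1+\frac{\alpha_k}r\Big)\le\frac{|Y_k^\top u_k|^2-r\alpha_k}{2(r+\alpha_k)}\le\frac{X_k}2 .\tag{11}$$

Let $\mathbb P$ be the joint law of $w=(w_1,\dots,w_L)$, $\sigma$ and the transcript. For $W\subseteq\{1,\dots,L-1\}$, let $\mathbb P_W$ be their law when the terms $u_kv_k^\top$ with $k\in W$ are deleted from $B_i$. The $v_k$ are independent, so (10) gives
$$d\mathbb P/d\mathbb P_W=\prod_{k\in W}\Lambda_k .\tag{12}$$

**Step 2: A First Bound on the Overlaps.** Let $\mathcal E$ be the event that $|v_k|^2\le2$ for all $k$, and that each row group of each $u_k$ has squared norm at most $4\beta^2m$. This event holds w.h.p. We claim that
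$$\mathbb E[\mathbf 1_{\mathcal E}\,\alpha_k]\lesssim\beta^4\vartheta r .\tag{13}$$

Condition on $\sigma$ and on values of the $v_k$ with $|v_k|^2\le2$. By (10), the posterior of $w$ given the transcript is Gaussian with precision $I+J$, where
$$w^\top Jw=\sum_k\big\|\mathcal P_k(u_kv_k^\top E^\top)\big\|_F^2 .$$
To bound $\operatorname{tr}J$, average this form over an independent standard Gaussian $w$:
$$\operatorname{tr}J\le2\beta^2\sum_k\Big(|v_k|^2\operatorname{tr}\Pi_k+m\sum_j|R_{jk}Ev_k|^2\Big)\le4\beta^2(N+me).$$
By the law of total variance, the posterior mean $\hat w$ satisfies
$$\mathbb E|\hat w|^2=\mathbb E\operatorname{tr}\big(I-(I+J)^{-1}\big)\le\mathbb E\operatorname{tr}J .$$
The posterior covariance is at most $I$, and $\Pi_k$ has rank at most $N$. Hence the posterior expectation of $\alpha_k$ is at most $2\beta^2(|\hat w|^2+N)$. Averaging and applying (9) proves (13).

**Step 3: The Matrices $Q_k$ Are Small.** We show that the transcript event
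$$\mathcal G=\big\{\,|\operatorname{tr}Q_k|+\|Q_k\|_F\le L^{-9}\ \text{ for all }0<k<L\,\big\}$$
holds w.h.p.

Fix $k$ and condition on all planted variables. Consider a query to layer $k$ at time $t$. Let $\Pi^t$ and $R^t$ be the projections for its row group just before the query. We regard vectors in a row group as vectors in $\mathbb R^M$.

- A left query $y_t$ adds $y_t\psi_t^\top(I-R^t)$ to the observed noise.
- A right query $x_t$ adds $(I-\Pi^t)\xi_tx_t^\top$ to the observed noise.

After completing them with auxiliary randomness, we may take $\psi_t\in\mathbb R^{nr}$ and $\xi_t\in\mathbb R^m$ to be standard Gaussian and independent of the past. Thus $Y_k=\Gamma+\Delta$, where
$$\Gamma=\sum_{t\text{ left}}y_t\psi_t^\top E,\qquad \Delta=F+\Pi_ku_kv_k^\top+F',$$
$$F=\sum_{t\text{ right}}(I-\Pi^t)\xi_tx_t^\top E-\sum_{t\text{ left}}y_t\psi_t^\top R^tE .$$
Row group $j$ of $F'$ is $(I-\Pi_{jk})u_k^{(j)}v_k^\top E^\top R_{jk}E$, where $u_k^{(j)}$ is row group $j$ of $u_k$. We need three estimates.

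*(a) The main term.* Draw a vector $\psi_t$ at each of the $N$ times, whether it is used or not. The vectors $E^\top\psi_t/\sqrt r$ are independent, and each entry of their Gram matrix minus $I$ has second moment at most $2/r$. The $y_t$ are orthonormal. So both the absolute trace and the Frobenius norm of $\Gamma\Gamma^\top/r-\Pi_k$ have expectation at most $N^2\sqrt{2/r}\lesssim1/n$.

*(b) The remainder.* The partial sums $F_t$ of $F$ form a martingale. Adding the variances of its increments and using (9) gives
$$\mathbb E\|F\|_F^2\le(m+N)\,\mathbb Ee\le2\vartheta r .$$
On $\mathcal E$ we have $\|F'\|_F^2\le8\beta^2me$ and $\|\Pi_ku_kv_k^\top\|_F^2\le2\alpha_k$. Together with (13), this gives $\mathbb E[\mathbf 1_{\mathcal E}\|\Delta\|_F^2]\lesssim\beta^4\vartheta r$.

*(c) The cross term in the trace.* The column spaces of $\Gamma$ and $F'$ are orthogonal, so $\langle\Gamma,F'\rangle=0$. On $\mathcal E$,
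$$|\langle\Gamma,\Pi_ku_kv_k^\top\rangle|\le\|\Gamma\|\sqrt{2\alpha_k}.$$
The columns of every increment of $F$ after a left query $y_t$ are orthogonal to $y_t$. Hence
$$\langle\Gamma,F\rangle=\sum_{t\text{ left}}\big(y_t^\top F_{t-1}-\psi_t^\top R^tE\big)E^\top\psi_t .$$
In the first term, $\psi_t$ is independent of $y_t^\top F_{t-1}$. For the second term we use Cauchy–Schwarz. This gives
$$\mathbb E|\langle\Gamma,F\rangle|\le N\big(\sqrt{2\vartheta r}+\sqrt{r\,\mathbb Ee}\big)\lesssim r/n .$$

Apply Markov's inequality with a factor $L^2$ to each of these expectations and to (13), and take a union bound over $k$. Note that $L^2\beta^4\vartheta=L^{-20}$. W.h.p., for all $k$,
$$\|\Gamma\|\le2\sqrt r,\qquad \|\Delta\|_F\lesssim L^{-10}\sqrt r,\qquad |\langle\Gamma,\Delta\rangle|\lesssim L^{-10}r,$$
and the quantities in (a) are $O(L^2/n)$. Since
$$Q_k=(\Gamma\Gamma^\top/r-\Pi_k)+(\Gamma\Delta^\top+\Delta\Gamma^\top+\Delta\Delta^\top)/r ,$$
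we obtain $|\operatorname{tr}Q_k|+\|Q_k\|_F\lesssim L^{-10}$. So $\mathcal G$ holds w.h.p.

**Step 4: Decay Along the Chain.** For $0\le h\le L/2-1$, define
$$W_h=\{k:|k-L/2|\le h\},\qquad \mu_h=\mathbb E\Big[\sum_{k\in W_h}X_k\ \Big|\ \mathcal G\Big].$$
We claim that $\mu_h\le(\mu_{h+1}+2)/L$ for $h\le L/2-2$.

Each $w_k$ appears only in layers $k-1$ and $k$, and $\sigma$ appears only in layer $L/2$. Under $\mathbb P_{W_{h+1}}$, each $u_k$ with $k\in W_h$ therefore has law $\mathcal N(0,2\beta^2I)$ and is independent of the transcript.

For a standard Gaussian vector $z$ and a symmetric matrix $C$ with $\|C\|\le1/4$, we have
$$\mathbb E\,e^{z^\top Cz}\le e^{\operatorname{tr}C+2\|C\|_F^2}.$$
Apply this with $C=\pm4\beta^2L^2Q_k$. On $\mathcal G$, this matrix has absolute trace and Frobenius norm at most $4/L$. For $k\in W_h$ and large $n$, we get
$$\mathbb E_{W_{h+1}}\big[\mathbf 1_{\mathcal G}\,e^{2L^2X_k}\big]\le3 .$$
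Now use (11), (12) and Hölder's inequality with $|W_h|\le L$:
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\exp\Big(L\sum_{k\in W_h}X_k-\tfrac12\sum_{k\in W_{h+1}}X_k\Big)\Big]\le\mathbb E_{W_{h+1}}\Big[\mathbf 1_{\mathcal G}\exp\Big(L\sum_{k\in W_h}X_k\Big)\Big]\le3 .$$
Since $\mathbb P(\mathcal G)\ge1/2$, Jensen's inequality conditional on $\mathcal G$ gives $L\mu_h-\mu_{h+1}/2\le\log6<2$. This proves the claim.

On $\mathcal G$ we have $X_k\le L^{-9}|u_k|^2$, so $\mu_{L/2-1}\le M=n^{11}$. Iterating the claim, and using $L\ge\log n$, gives
$$\mu_0\le\frac2{L-1}+L^{-(L/2-1)}\,n^{11}=o(1).$$

**Step 5: The Sign Is Hidden.** By (11), (12) and the inequality $1-1/x\le\log x$,
$$d_{\mathrm{TV}}(\mathbb P,\mathbb P_{W_0})=\mathbb E\big(1-1/\Lambda_{L/2}\big)_+\le\mathbb P(\mathcal G^c)+\mu_0/2=o(1).$$
Under $\mathbb P_{W_0}$, the sign $\sigma_i$ is independent of the transcript, so any guess is correct with probability at most $1/2$. Under $\mathbb P$, it is therefore correct with probability at most $1/2+o(1)$. ∎
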